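# A Short Proof for Generalised Reachability with Mostly Singleton Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalised reachability game, Eve and Adam move a token on a finite graph without dead ends, and Eve wins if the token visits every set in a given family. Bose, Hausmann, Paul, Schewe and Zhanabekova showed that such a game with $m$ edges, $n\geq 1$ singleton targets and $k$ larger target sets can be solved in time $\mathcal O(mn2^k)$. We give a short, self-contained proof of their theorem. It rests on one observation: if Eve's winning region contains a singleton target, then it equals the smallest attractor of a singleton target. This yields a two-case recurrence for the winning region, and the theorem follows by tabulating it. A more economical evaluation of the same recurrence improves the bound to $\mathcal O(m(n+2^k))$. Running times refer to the usual word RAM.

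## 1 Introduction

Games on graphs describe a system, Eve, that has to meet a specification whatever its environment, Adam, does. A *generalised reachability* specification lists several sets of vertices and asks for a visit to each of them, in no prescribed order. Fijalkow and Horn [4] proved that deciding the winner is PSPACE-complete. They also found two tractable cases: games with few target sets, and games whose target sets are all singletons.

The main algorithmic theorem of Bose, Hausmann, Paul, Schewe and Zhanabekova [2, Theorem 4] covers both cases at once. It solves games with $m$ edges, $n\geq1$ singleton targets and $k$ larger target sets in time $\mathcal O(mn2^k)$. The difficulty is to avoid the $2^n$ subsets of singleton targets that might remain to be visited, even though Adam can influence the order in which targets are met. We resolve this by comparing the sizes of three nested sets.

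**Our Contributions.**

- We give a new proof of the $\mathcal O(mn2^k)$ bound (Lemma 1 and Theorem 1). It uses only the linear-time computation of attractors and three elementary properties of winning regions, all justified in Section 2.
- We improve the bound to $\mathcal O(m(n+2^k))$ for the same games (Theorem 2). This is a separate addition, on which the proof of Theorem 1 does not depend.

**Related Works.** The proof in [2] has several steps. It first shows, using a strategy for Adam, that Eve can only win if the attractors of the singleton targets are nested. It then solves a sequence of reachability problems in a product arena. Correctness is argued through a strategy for each player, where Adam's strategy works in stages and has to control the order of the targets. Targets with equal attractors are handled in a further step. The extended version [1, Theorem 3.5] obtains the same bound with the same construction.

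Our proof constructs no strategy for Adam. It does not first establish that the attractors are nested, and it treats equal, nested and incomparable attractors alike. It also does not rely on the case where all targets are singletons.

Several ingredients are inherited. Ordering singleton targets by their attractors and keeping track of a subset of the target sets both go back to Fijalkow and Horn [4, Theorems 4 and 2]. Combining the two is the idea of [2], and our table is indexed by the same data as their construction. Backward attractor computations for targets in a *prescribed* order appear in the work of Chatterjee, Dvořák, Henzinger and Svozil [3]. Splitting a play at its first target, as in (W3) below, is folklore; see [5] for a similar decomposition in stochastic games. What we add is the case distinction of Lemma 1 and its consequences.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. An *arena* $\mathcal A$ is a finite directed graph $(V,E)$ in which each vertex belongs to either Eve or Adam. As in [1, 2], plays are infinite, so every vertex has a successor and $|V|\leq m=|E|$. A *play* is an infinite path, built by letting the owner of the current vertex choose the next edge. A *strategy* makes these choices for one player and may depend on the whole history. A play *visits* a set if one of its vertices, possibly the first, lies in that set.

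For a family $\mathcal H$ of subsets of $V$, the *winning region* $\mathsf{Win}(\mathcal H)$ consists of the vertices from which Eve has a strategy whose plays all visit every member of $\mathcal H$. In particular, $\mathsf{Win}(\emptyset)=V$.

A *game* $\mathcal G=(\mathcal A,s,\mathcal F,T)$ has a start vertex $s$, a family $\mathcal F=\{F_1,\dots,F_k\}$ of target sets of size at least two, and a set $T\subseteq V$ of $n$ singleton targets. Note that $n\leq m$.

> **GenReach:** Given $\mathcal G=(\mathcal A,s,\mathcal F,T)$, decide whether $s\in\mathsf{Win}(\mathcal F\cup\{\{t\}\mid t\in T\})$.

We measure time on a word RAM whose words can address the tables we build. Subsets of $[k]$ are stored as bit vectors, so operations on them take constant time.

The *attractor* of $X\subseteq V$ is $\mathsf{Attr}(X)=\mathsf{Win}(\{X\})$. The classical algorithm for it starts by marking $X$. It then marks a vertex of Eve as soon as one successor is marked, and a vertex of Adam as soon as all successors are. With a counter of unmarked successors at each vertex, every edge is processed at most once, so this takes time $\mathcal O(m)$.

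Winning regions have the following three properties.

**(W1)** *If $X\subseteq\mathsf{Win}(\mathcal H)$, then $\mathsf{Attr}(X)\subseteq\mathsf{Win}(\mathcal H)$.*

Eve forces a visit to $X$ and then starts a winning strategy afresh.

**(W2)** *Deleting from $\mathcal H$ sets that contain $v$ does not change whether $v\in\mathsf{Win}(\mathcal H)$.*

Every play from $v$ visits these sets.

**(W3)** *If $\mathcal H\neq\emptyset$, then $\mathsf{Win}(\mathcal H)=\mathsf{Attr}\big(\mathsf{Win}(\mathcal H)\cap\bigcup\mathcal H\big)$.*

The inclusion $\supseteq$ follows from (W1). For $\subseteq$, every play of a winning strategy has a first vertex $u$ in $\bigcup\mathcal H$. No target set was visited before $u$, so the continuation of the strategy visits all of them from $u$ on. Hence $u\in\mathsf{Win}(\mathcal H)$.

## 3 Solving Games with Mostly Singleton Targets

### 3.1 A Recurrence for the Winning Region

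Number the singleton targets $t_1,\dots,t_n$ so that their attractors $A_i=\mathsf{Attr}(\{t_i\})$ satisfy
$$|A_1|\leq|A_2|\leq\dots\leq|A_n|,$$
breaking ties arbitrarily. For $i\in[n+1]$ and $S\subseteq[k]$, put
$$W(i,S)=\mathsf{Win}\big(\{\{t_j\}\mid i\leq j\leq n\}\cup\{F_j\mid j\in S\}\big).$$
These targets may be visited in any order. Thus $W(n+1,\emptyset)=V$, and $W(1,[k])$ is Eve's winning region in $\mathcal G$. Finally, let $c(v)=\{j\in[k]\mid v\in F_j\}$ and
$$B(i,S)=\{v\in V\mid c(v)\cap S\neq\emptyset\text{ and }v\in W(i,S\setminus c(v))\}.$$

**Lemma 1.** *For every pair $(i,S)\neq(n+1,\emptyset)$,*
$$W(i,S)=\begin{cases}A_i&\text{if }i\leq n\text{ and }t_i\in W(i+1,S),\\ \mathsf{Attr}(B(i,S))&\text{otherwise.}\end{cases}$$

*Proof.* Write $W=W(i,S)$. Suppose that $t_j\in W$ for some $j\geq i$. Then
$$A_j\subseteq W\subseteq A_i,$$
by (W1) and because visiting $t_i$ is part of the objective. Since $|A_i|\leq|A_j|$, we get $W=A_i$, and in particular $t_i\in W$. So $W$ meets $\{t_i,\dots,t_n\}$ exactly when $i\leq n$ and $t_i\in W$, and then $W=A_i$. By (W2), this is the first case.

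In the second case, $W$ therefore contains none of $t_i,\dots,t_n$. The vertices of $W$ that lie in one of its target sets are then those $v\in W$ with $c(v)\cap S\neq\emptyset$. By (W2) they form the set $B(i,S)$, and (W3) gives $W=\mathsf{Attr}(B(i,S))$. ∎

The theorem of Bose et al. follows by filling in a table. We write $n+1$ in the bound only to include $n=0$.

**Theorem 1** ([2, Theorem 4])**.** *For games with $m$ edges, $n$ singleton targets and $k$ larger target sets, Eve's winning region can be computed, and hence GenReach decided, in time $\mathcal O(m(n+1)2^k)$.*

*Proof.* Computing and sorting the $n$ attractors takes time $\mathcal O(mn)$, and computing $c$ takes time $\mathcal O(m(k+1))$. Starting from $W(n+1,\emptyset)=V$, compute the sets $W(i,S)$ by Lemma 1 and store them as Boolean arrays. Take the sets $S$ in increasing order of their bit vectors and, for each $S$, take $i$ in decreasing order.

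An entry depends only on $W(i+1,S)$ and on sets $W(i,S')$ with $S'\subsetneq S$, all of which are already known. It needs $\mathcal O(1)$ lookups per vertex and at most one attractor computation. So each of the $(n+1)2^k$ entries costs $\mathcal O(m)$. Return $W(1,[k])$. ∎

**Corollary 1** ([2])**.** *GenReach is decidable in polynomial time on games with $k=\mathcal O(\log m)$.*

**Example 1.** Let Eve own $s,a,b$ and let Adam own $t$, with edges
$$s\to t,\quad s\to b,\quad b\to t,\quad t\to s,\quad t\to a,\quad a\to a.$$
Take $T=\{t\}$ and $F_1=\{a,b\}$. Then $A_1=\{s,b,t\}$ and $W(2,\{1\})=V$, so the first case of the lemma gives $W(1,\{1\})=A_1$.

Now add a self-loop at $t$. Then $t\notin W(2,\{1\})=\{s,a,b\}$, so the second case applies. We have $B(1,\{1\})=F_1\cap A_1=\{b\}$, and the winning region shrinks to $\mathsf{Attr}(\{b\})=\{s,b\}$.

### 3.2 A Faster Evaluation

For fixed $S$, the sets $W(i,S)$ grow with $i$, since fewer targets remain. This lets us compute all $n+1$ of them in a single run of the attractor algorithm.

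**Theorem 2.** *For games with $m$ edges, $n$ singleton targets and $k$ larger target sets, Eve's winning region can be computed in time $\mathcal O(m(n+2^k))$.*

*Proof.* Compute $c$ and the sorted attractors as before, and put $A_{n+1}=V$.

Suppose that Eve wins from some vertex. Then every $W(i,\emptyset)$ is nonempty, whereas $\mathsf{Attr}(B(i,\emptyset))=\mathsf{Attr}(\emptyset)=\emptyset$. Lemma 1 thus gives $t_i\in W(i+1,\emptyset)\subseteq A_{i+1}$ for all $i\in[n]$. We may therefore return the empty region unless
$$t_i\in A_{i+1}\quad\text{for all }i\in[n].\tag{1}$$
Assume (1) from now on. By (W1), we have $A_1\subseteq\dots\subseteq A_{n+1}$.

We store an increasing sequence $Y_1\subseteq\dots\subseteq Y_{n+1}$ of vertex sets as its *rank array* $v\mapsto\min\{i\mid v\in Y_i\}$, where $\min\emptyset=\infty$. Let $\alpha$ be the rank array of $(A_i)_i$, which we compute in time $\mathcal O(m(n+1))$, and let $w_S$ be that of $(W(i,S))_i$. By (1), Lemma 1 and downward induction on $i$, we have $w_\emptyset=\alpha$. It remains to compute $w_S$ for $S\neq\emptyset$ in time $\mathcal O(m)$, given the arrays of the proper subsets of $S$.

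A vertex $v$ lies in $B(i,S)$ exactly when $c(v)\cap S\neq\emptyset$ and $w_{S\setminus c(v)}(v)\leq i$. Distribute the vertices into buckets according to the least such $i$, omitting those for which there is none. Run the attractor algorithm on bucket $1$, then mark bucket $2$ and resume, and so on, keeping all marks and counters. After round $i$, the marked set is $X_i=\mathsf{Attr}(B(i,S))$. Each edge is still processed at most once, so we obtain the rank array $x$ of $(X_i)_i$ in time $\mathcal O(m+n)=\mathcal O(m)$.

Let $p$ be the largest $i\in[n]$ with $t_i\in X_{i+1}$, or $0$ if there is none. Apply Lemma 1 for decreasing $i$, starting from $W(n+1,S)=X_{n+1}$.

- For $p<i\leq n$, we have $t_i\notin X_{i+1}=W(i+1,S)$, so $W(i,S)=X_i$.
- For $i=p\geq1$, we have $t_i\in X_{i+1}=W(i+1,S)$, so $W(i,S)=A_i$.
- For $i<p$, condition (1) gives $t_i\in A_{i+1}=W(i+1,S)$, so $W(i,S)=A_i$.

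Hence $w_S(v)=\alpha(v)$ if $\alpha(v)\leq p$, and $w_S(v)=\max\{p+1,x(v)\}$ otherwise. Finding $p$ and writing this array takes time $\mathcal O(m)$. Eve's winning region is $\{v\mid w_{[k]}(v)=1\}$. ∎

## 4 Discussion

Singleton targets are easy because a winning region that contains one of them contains its whole attractor, while also lying inside the attractor of each of the others. It is therefore enough to test a target with a smallest attractor, and only $n+1$ of the $2^n$ subsets of $T$ have to be considered.

The bound of Theorem 2 is the sum of the known bounds for the two pure cases: $\mathcal O(mn)$ for computing the attractors of the singleton targets, and $\mathcal O(m2^k)$ for $k$ arbitrary target sets [4]. In particular, for $n\geq 1$ and $k\leq\log_2 n$, the running time stays $\mathcal O(mn)$.

The argument does not carry over to target sets of size two, since a winning region can contain one vertex of such a set without containing the attractor of the set. It thus leaves untouched the open question from [1, 4] on the complexity of GenReach when all target sets have at most two vertices.
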